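\documentclass{article}

\usepackage[english]{babel}
\usepackage{amssymb, amsmath, amsthm, cite}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\CP{\mathcal{P}}
\def\CI{\mathcal{I}}
\def\g{\gamma}
\def\G{\Gamma}
\def\tcut{t_{\operatorname{cut}}}
\newcommand{\Id}{\operatorname{Id}\nolimits}
\newcommand{\ad}{\operatorname{ad}\nolimits}
\newcommand{\Ad}{\operatorname{Ad}\nolimits}
\newcommand{\dist}{\operatorname{dist}\nolimits}
\newcommand{\sgn}{\operatorname{sgn}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Cut time of circles and ellipses\\ on rank 2 Carnot groups of large step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ellipses lift to abnormal geodesics of the Carnot group with the growth vector $(2,3,5,8)$. We ask for how many turns they stay globally optimal when the step $r\ge4$ grows.

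On the free metabelian Carnot group of rank 2 and step $r$, which describes Dido's problem with prescribed moments up to order $r-2$, we find the exact order of growth. Every ellipse is optimal for at least $cr$ turns, where $c>0$ depends on the ellipse. No closed planar curve is optimal for more than $Cr$ turns, where $C$ is an absolute constant. The shorter competitors carry very small loops placed on a Cantor set.

On the free Carnot group of rank 2 and step $r$, whose dimension is exponential in $r$, the same lower bound holds, and we prove the upper bound of $r^{C\log r}$ turns. There the exact order remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\g:[0,\infty)\to\R^2$ run periodically and with unit speed along a closed curve of length $\ell$. Throughout, curves are Lipschitz and may intersect themselves. The question of this work has two forms.

\bigskip
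{\em (1) Geometric statement.}
Fix $m\geq 0$. Compare the arc $\g|_{[0,t]}$ with all curves that have the same endpoints and bound, together with their chord, a domain with the same moments of orders $0,\dots,m$. Points of the domain are counted with their winding numbers. Up to which time $t$ is $\g|_{[0,t]}$ a shortest curve in this class?

\bigskip
{\em (2) Algebraic statement.}
Let $G_r$ be the free Carnot group of step $r$ with orthonormal generators $X_1$, $X_2$, and let $M_r=G_r/G_r''$ be its largest metabelian quotient. For $G=G_r$ or $G=M_r$, let $d_G(\g,t)$ be the sub-Riemannian distance between the endpoints of a horizontal lift of $\g|_{[0,t]}$ to $G$. How does the cut time
$$
\tcut(\g,G)=\sup\{t\ge 0\mid d_G(\g,t)=t\}
$$
depend on $r$?

\bigskip
Statement (1) is the case $G=M_{m+2}$ of statement (2). For $r=2,3,4$ we have $M_r=G_r$; these are the Heisenberg group, the Cartan group and the $(2,3,5,8)$ group. After that the two chains separate:
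$$
\dim M_r=2+\frac{r(r-1)}2,\qquad \dim G_r\sim \frac{2^{r+1}}r .
$$
Lifts of minimizers are minimizers. So both cut times are nondecreasing in $r$, and
\begin{equation}\label{proj}
\tcut(\g,M_r)\le \tcut(\g,G_r).
\end{equation}

The question arises from the following work.
\begin{itemize}
\item
Sachkov~\cite{S} bounds cut times in the $(2,3,5,8)$-problem from below by projecting along the chain $(2)\subset(2,3)\subset(2,3,5)\subset(2,3,5,8)$. For a circle of curvature $h_3$ this gives $\tcut\ge 2\pi/|h_3|$, that is, one turn. We determine how far this bound can be improved along the chain $M_r$.
\item
In the same paper ellipses appear as projections of abnormal trajectories, and optimality of abnormal geodesics is the first of the open questions. Optimality in step 4 was later studied by Sachkov and Sachkova~\cite{SS}. That circles are both normal and abnormal in step 4 was noted by Gol\'e and Karidi~\cite{GK}.
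\item
Ardentov and Hakavuori~\cite{AH} found the cut times on the Cartan group. There a circle loses optimality during its second turn. Their work uses explicit integration of the geodesic flow, which is not Liouville integrable on $G_r$ for $r\ge4$~\cite{LS}.
\item
On a fixed group, $\tcut(\g,G)$ is finite because the commutator subgroup is distorted; see~\cite{HL} for much more general restrictions on infinite geodesics. The constants in such arguments depend on the group.
\end{itemize}
We know of no earlier result on the order of growth of these cut times in $r$. Our main estimates, for $r\ge4$, are
\begin{align*}
&\tcut(\g,M_r)\ge c(\g)\,r &&\text{for every ellipse } \g,\\
&\tcut(\g,M_r)\le C\,r\,\ell,\quad \tcut(\g,G_r)\le r^{C\log r}\,\ell &&\text{for every closed curve } \g,
\end{align*}
with $c(\g)>0$ and an absolute constant $C$. Thus the largest number of optimal turns on $M_r$ has order exactly $r$, although the number of constraints has order $r^2$.

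The paper is organized in the following way.

In Sec.~\ref{sec:moments} we describe $M_r$ in terms of moments and collect three standard tools.

In Sec.~\ref{sec:lower} we prove the lower bound, for circles with an explicit constant (Theorem~\ref{th:circle}) and then for ellipses (Theorem~\ref{th:ellipse}).

In Sec.~\ref{sec:upper} we give the main construction: a short closed curve with the moments of a given measure (Theorem~\ref{th:fill}). It yields the upper bound on $M_r$. It also gives the distance along the unit circle at all times, up to absolute factors: $d_{M_r}(\g,t)\asymp\min(t,\sqrt{rt})$.

In Sec.~\ref{sec:free} we prove the upper bound on $G_r$ (Theorem~\ref{th:free}).

In Sec.~\ref{sec:concl} we list what remains open.

\section{Metabelian groups and moments}\label{sec:moments}
Let $\CP_m$ be the space of real polynomials on $\R^2$ of degree at most $m$, and let $\Omega_m$ be the space of 1-forms with coefficients in $\CP_m$. The length of a curve $\G$ is denoted by $\ell(\G)$. The letters $c$, $C$ denote positive constants that may change from line to line. They are absolute, except in Subsec.~\ref{subsec:ellipse}.

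\subsection{Moment model of $M_r$}
For a closed curve $\G$ put $\mu_\G(P)=\int_\G\omega$, where $d\omega=P\,dx_1\wedge dx_2$. Explicitly,
\begin{equation}\label{cone}
\mu_\G(P)=\int\!\!\int_0^1 P(s\G(t))\,s\det(\G(t),\dot\G(t))\,ds\,dt .
\end{equation}
If $\G$ passes through $0$, this represents $\mu_\G$ by a signed measure of total variation at most $\ell(\G)^2$, supported in any disc centered at $0$ that contains $\G$.

The following description is well known.

\begin{lemma}\label{lem:model}
Two planar curves with the same initial point lift to curves with the same endpoints in $M_r$ if and only if every form in $\Omega_{r-1}$ has the same integral over both.
\end{lemma}
\begin{proof}
We may assume that the initial point is $0$. Assign to a curve its endpoint $a$ and the functional $\mu\in\CP_{r-2}^*$ of the curve closed by its chord. Concatenation gives a group law on $\R^2\times\CP_{r-2}^*$:
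$$
(a,\mu)(b,\nu)=(a+b,\ \mu+\nu_a+\mu_{\triangle}),
$$
where $\nu_a(P)=\nu(P(\cdot+a))$ and $\triangle$ is the triangle with vertices $0,a,a+b$. In the Lie algebra, $\CP_{r-2}^*$ is an abelian ideal, $[X_1,X_2](P)=P(0)$, and $[X_i,\nu]=\nu\circ\partial_i$. So the brackets $(\ad X_1)^i(\ad X_2)^j[X_1,X_2]$, $i+j\le r-2$, form a basis of this ideal, and longer brackets vanish. The same brackets span the derived algebra of $M_r$. Hence the group is $M_r$.

Segments correspond to horizontal one-parameter subgroups. Thus $(a,\mu)$ is the endpoint of the lift for polygonal curves, and by approximation for all curves. Stokes' formula finishes the proof.
\end{proof}

\subsection{Three standard tools}
{\em Attaching loops.} Let $\G_0,\G_1,\dots$ be closed curves with $\sum\ell(\G_i)<\infty$, such that each $\G_i$, $i\geq1$, meets one of the preceding curves. Then there is a closed curve $\G$ whose image contains all of them, with $\ell(\G)\le\sum\ell(\G_i)$ and $\mu_\G=\sum\mu_{\G_i}$. Indeed, insert the curves one at a time and apply the Arzel\`a--Ascoli theorem. Integrals of smooth forms are continuous under uniform convergence with bounded length. A segment run forth and back has $\mu=0$, so we may use segments as connections.

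\medskip
{\em Duality.} Let $\Phi$ be a compact set of linear functionals on a real vector space of dimension $D$. If a functional $\lambda$ satisfies $|\lambda(P)|\le s\max_{\varphi\in\Phi}|\varphi(P)|$ for all $P$, then, by the theorems of Hahn--Banach and Carath\'eodory,
\begin{equation}\label{dual}
\lambda=\sum_{i=1}^{D+1}b_i\varphi_i,\qquad \varphi_i\in\Phi,\quad \sum|b_i|\le s.
\end{equation}

\medskip
{\em Markov's bang-bang principle} (see~\cite{KN}).

\begin{lemma}\label{lem:markov}
Let $f:[0,b]\to[-1,1]$ be measurable and let $N\ge0$. There is a sum $h$ of at most $2N+3$ functions $\pm\mathbf 1_{[0,t]}$, $0\le t\le b$, such that $\int_0^b qh=\int_0^b qf$ for all polynomials $q$ of degree at most $N$.
\end{lemma}
\begin{proof}
The vectors $(\int_0^b t^jh\,dt)_{j=0}^{N+1}$ with $|h|\le1$ form a compact convex set. Start from the vector of $f$ and increase its last coordinate as far as possible. We reach a boundary point, given by some $h$. A supporting hyperplane at this point is a nonzero polynomial $q_0$ of degree at most $N+1$ for which $h$ maximizes $\int q_0h$. Thus $h=\sgn q_0$ almost everywhere, and this function has at most $N+1$ jumps, each of size~2.
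\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Circles}
For odd $N$, the function $\sin(N\arcsin u)$ is an odd polynomial of degree $N$; up to sign, it is the Chebyshev polynomial. Hence
\begin{equation}\label{cheb}
\omega_{N,R}=\sin\Big(N\arcsin\frac{|x|}R\Big)\,\frac{x_1\,dx_2-x_2\,dx_1}{|x|}\in\Omega_N,
\end{equation}
and $|\omega_{N,R}|\le1$ on the disc $|x|\le R$. We use this form as a calibration.

\begin{theorem}\label{th:circle}
Let $\g$ be the unit circle and let $r\ge4$. Then
$$
\tcut(\g,M_r)\ge\frac4\pi(r-2)-2,\qquad d_{M_r}(\g,t)\ge\min\Big(t,\sqrt{rt/\pi}\Big).
$$
\end{theorem}
\begin{proof}
Center the circle at $0$. Let $N$ be the largest odd number not exceeding $r-1$, and let $R_N=1/\sin(\pi/2N)\ge2$. Put $d=d_{M_r}(\g,t)$. The projection of a minimizer has its ends on the circle, so it lies in the disc of radius $R=\max(1+d/2,R_N)$. Integrating $\omega_{N,R}$ and using Lemma~\ref{lem:model}, we get
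$$
d\ge t\,\sin(N\arcsin(1/R)).
$$
If $R=R_N$, then $d=t$. This is the case when $t\le 2R_N-2$, and $R_N\ge2N/\pi\ge 2(r-2)/\pi$. If $R>R_N$, then $d>2$ and $R<d$. Hence $d\ge 2Nt/(\pi R)\ge rt/(\pi d)$.
\end{proof}

\subsection{Ellipses}\label{subsec:ellipse}
In this subsection constants depend on the ellipse $\g$. Choose coordinates
$$
x_1=a\rho\cos\theta,\qquad x_2=b\rho\sin\theta,\qquad F=\rho^2-1,
$$
in which $\g$ runs along $\{F=0\}$ with $\dot\theta>0$. A {\em competitor in $M_r$} for $\g|_{[0,T]}$ is a unit speed curve $\G$ of length at most $T$, with the same endpoints and the same integrals of all forms in $\Omega_{r-1}$. For a competitor we write $f=\max|F\circ\G|$.

In a thin annulus around the ellipse, let $s$ be the (multivalued) arc length parameter of the nearest point of the ellipse, and let $\tau=\nabla s/|\nabla s|$. In this annulus
$$
|\nabla s-\tau|\le C|F|,\qquad d\theta(\tau)\ge c.
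$$

The next lemma follows the argument with a squared constraint due to Liu and Sussmann~\cite{LiuS}; see also~\cite{M} and, for a recent version, \cite{CLN}. What we need from it is the dependence on $T$.

\begin{lemma}\label{lem:local}
There is $c_0>0$ such that, for every $T>0$, the only competitor in $M_4$ with $f\le c_0/(1+T)$ is $\g|_{[0,T]}$ itself.
\end{lemma}
\begin{proof}
For small $c_0$ the competitor $\G$ lies in the annulus. Put $\Theta=\int_\G d\theta-\int_\g d\theta\in2\pi\Z$, where $\g$ stands for $\g|_{[0,T]}$. The forms $\rho^2d\theta$ and $\rho^4d\theta$ belong to $\Omega_3$. Therefore
$$
\int_\G F\,d\theta=-\Theta,\qquad \int_\G F^2d\theta=\Theta .
$$
The first integral is at most $CfT<2\pi$ in absolute value, so $\Theta=0$. It follows that $\G$ is homotopic to $\g$ in the annulus, and $\int_\G ds=T$.

Put $I=\int F(\G)^2dt$ and $e=\frac12\int|\dot\G-\tau|^2dt$. Then
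\begin{equation}\label{excess}
e=\ell(\G)-\int\langle\tau,\dot\G\rangle dt\le\int\langle\nabla s-\tau,\dot\G\rangle dt\le C\int|F(\G)|\,dt\le C\sqrt{TI}.
\end{equation}
Further,
$$
d\theta(\dot\G)\ge c-C|\dot\G-\tau|\ge c/2-C'|\dot\G-\tau|^2.
$$
Multiply by $F^2$ and integrate. Since $\int_\G F^2d\theta=0$, we obtain $I\le Cf^2e$. With~\eqref{excess} this gives $I\le CTf^4$.

On the other hand, $F\circ\G$ is $C$-Lipschitz and vanishes at $t=0$. So $|F\circ\G|\ge f/2$ on an interval of length $cf$, and $I\ge cf^3$. For small $c_0$ the two bounds force $f=0$. Then $e=0$, so $\dot\G=\tau(\G)$, and $\int_\G ds=T$ gives $\G=\g|_{[0,T]}$.
\end{proof}

In particular, for $r\ge4$ every arc of $\g$, however long, is locally optimal in the $C^0$ topology. So optimality can be lost only to curves that leave a neighborhood of the ellipse. We now exclude such curves up to a time of order $r$.

\begin{theorem}\label{th:ellipse}
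For every ellipse $\g$ there is $c(\g)>0$ such that
$$
\tcut(\g,G_r)\ge\tcut(\g,M_r)\ge c(\g)\,r,\qquad r\ge4 .
$$
\end{theorem}
\begin{proof}
Multiplying $\tau$ by a cutoff function of $F$, we get a smooth 1-form $\xi$, supported in a disc $|x|\le R_0$ with $R_0\ge1$, such that
$$
\xi(\dot\g)=1,\qquad |\xi|\le1-\min(F^2,1).
$$
We use Jackson's theorem (see, e.g., \cite{BBL}): a compactly supported $C^k$ function $\phi$ can be approximated on the unit disc by an element of $\CP_n$ with error at most $C_k\|\phi\|_{C^k}n^{-k}$. After rescaling, for $R\ge R_0$ the form $\xi$ can be approximated on $|x|\le R$ by an element of $\Omega_{r-1}$ with error at most $C_k(R/r)^k$.

Let $T\le\varepsilon r$ with $\varepsilon\le1$, and let $\G$ be a competitor in $M_r$. Put
$$
R=\max(R_0,\max|\G|),\qquad D=\int\big(1-|\xi(\G)|\big)\,dt .
$$
The approximating form has equal integrals over $\G$ and $\g|_{[0,T]}$. Hence, for every $k$,
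\begin{equation}\label{defect}
D\le T-\int_\G\xi=\int_{\g|_{[0,T]}}\xi-\int_\G\xi\le 2C_kT(R/r)^k .
\end{equation}
The curve $\G$ spends time at most $D$ outside the disc $|x|\le R_0$, so $R\le R_0+D$. For small $\varepsilon$, inequality~\eqref{defect} with $k=1$ gives $D\le R/2$. Thus $R\le2R_0$.

Now \eqref{defect} with $k=7$ gives $D\le Cr^{-6}$. As in Lemma~\ref{lem:local}, $D\ge c\min(f,1)^3$. Hence there is $r_0$, independent of $\varepsilon$, such that $f\le Cr^{-2}\le c_0/(1+T)$ for $r\ge r_0$. For $r<r_0$ we have $f\le CT\le C\varepsilon r_0$, which is also at most $c_0/(1+T)$ when $\varepsilon$ is small. In both cases $\G=\g|_{[0,T]}$ by Lemma~\ref{lem:local}. It remains to use~\eqref{proj}.
\end{proof}

\section{Sharp upper bound on metabelian groups}\label{sec:upper}

\begin{theorem}\label{th:fill}
Let $m\ge2$, and let $\mu$ be a signed measure of total variation $S$ supported in the disc $|x|\le\rho$. There is a closed curve $\G$ through $0$ such that
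$$
\mu_\G=\mu \ \text{ on }\CP_m,\qquad \ell(\G)\le C\big(\sqrt{mS}+m\rho\big),
$$
where $C$ is an absolute constant.
\end{theorem}

The curve has two parts. Circles near the origin match the moments up to an order of about $\log m$. The remaining error is corrected by very small loops placed on a set $E\times E$. This set must be thin enough to lie on a curve of finite length. It must also be thick enough that a polynomial of degree $m$ bounded on it grows, near the origin, no faster than $e^{Cm|z|}$. We construct $E$ first.

\subsection{A thin set that controls polynomials}
Let $K\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $1/8$. For an interval $I$, let $K_I$ be the affine copy of $K$ spanning $I$. Let $\CI$ be the family of dyadic intervals $I=[j2^{-k},(j+1)2^{-k}]\subset[-1,1]$, $k\ge0$, such that $\dist(0,I)\le|I|^{3/4}$. Put
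$$
E=\bigcup_{I\in\CI}K_I .
$$
This set contains $0$. It is compact, since the intervals of $\CI$ accumulate only at $0$.

\begin{lemma}\label{lem:skeleton}
The set $E\times E$ lies on a closed curve of finite length.
\end{lemma}
\begin{proof}
The family $\CI$ has at most $4\cdot2^{k/4}$ intervals of length $2^{-k}$. Let $0<\delta\le1$. If $|I|\ge\delta$, then $K_I$ is covered by at most $2(|I|/\delta)^{1/3}$ intervals of length $\delta$. The intervals $I\in\CI$ with $|I|<\delta$ lie in $[-2\delta^{3/4},2\delta^{3/4}]$. So the number of intervals of length $\delta$ needed to cover $E$ is at most
$$
8\,\delta^{-1/3}\sum_{k\ge0}2^{k/4-k/3}+5\,\delta^{-1/4}\le C\delta^{-1/3}.
$$
Hence $E\times E$ has $2^{-j}$-nets $Z_j$ of at most $C\,2^{2j/3}$ points. Join the points of $Z_0$ to the origin, and each point of $Z_{j+1}$ to a nearest point of $Z_j$. These segments have finite total length. Attach them, run forth and back. The resulting closed curve contains all $Z_j$, and therefore $E\times E$.
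\end{proof}

The next lemma says that the Green function of $E$ is H\"older continuous everywhere and Lipschitz at $0$. Optimal smoothness of the Green function at a point, and its compatibility with thinness of the set, were studied by Carleson and Totik~\cite{CT} and by Andrievskii~\cite{A}. We give a direct proof for our set.

\begin{lemma}\label{lem:green}
There are $C,\alpha>0$ with the following property. If $p$ is a complex polynomial of degree at most $m$, $m\ge1$, and $|p|\le1$ on $E$, then $u=\frac1m\log^+|p|$ satisfies
$$
u(z)\le C\min\big(|z|,\ \dist(z,E)^\alpha\big),\qquad z\in\C .
$$
\end{lemma}
\begin{proof}
The function $u$ is continuous, subharmonic and nonnegative, and it vanishes on $E$. Let $M(a,\rho)$ be its maximum on the disc $|z-a|\le\rho$.

$(1)$ We show that there is an absolute $\vartheta\in(0,1)$ with
\begin{equation}\label{decay}
M(a,\rho/2)\le\vartheta M(a,\rho),\qquad a\in E,\quad 0<\rho\le1 .
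\end{equation}
There is an interval $J\ni a$ with $\rho/32<|J|\le\rho/4$ and $K_J\subset E$. Indeed, let $a\in K_I$, $I\in\CI$. If $|I|\ge\rho/4$, take for $J$ one of the intervals in the construction of $K_I$. Otherwise take a dyadic interval $J\supset I$ of this size; it belongs to $\CI$.

Translate and rescale the disc $|z-a|\le\rho$ to the unit disc. Then $J\subset[-1/4,1/4]$, and the natural probability measure $\sigma$ on $K_J$ gives mass at most $C\delta^{1/3}$ to any disc of radius $\delta$. Hence the potential
$$
U(z)=\int\log\Big|\frac{1-tz}{z-t}\Big|\,d\sigma(t)
$$
is less than an absolute constant $U_0$ in the unit disc. It is harmonic off $K_J$, vanishes on $|z|=1$, and is at least $\log(3/2)$ for $|z|\le1/2$. The maximum principle in the complement of $K_J$ in the disc gives $u\le(1-U/U_0)M(a,\rho)$. This proves~\eqref{decay}.

$(2)$ Since $\deg p\le m$, we have $M(0,\lambda\rho)\le M(0,\rho)+\log\lambda$ for $\lambda\ge1$. With~\eqref{decay} this gives $M(0,1)\le\vartheta M(0,1)+\log2$. Thus
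\begin{equation}\label{loggrowth}
u(z)\le C+\log^+|z| .
\end{equation}
Fix an irrational $\alpha\in(0,1)$ with $2^{-\alpha}\ge\vartheta$. Iterating~\eqref{decay}, we get
\begin{equation}\label{holder}
u(z)\le 2\,(|z-a|/\rho)^\alpha M(a,\rho),\qquad a\in E,\quad |z-a|\le\rho\le1 .
\end{equation}
Inequality~\eqref{holder} with $\rho=1$, together with~\eqref{loggrowth}, gives $u\le C\dist(\cdot,E)^\alpha$.

$(3)$ Suppose that $u(z)\le C|z|^\beta$ on $\C$ for some $\beta\in(0,1)$ that is an integer multiple of $\alpha/3$. By (2) this holds for $\beta=\alpha$. We improve the exponent to $\min(\beta',1)$, where $\beta'=\beta+\alpha/3\neq1$.

Let $t\in[-1,1]$, $t\ne0$. A dyadic interval $I\subset[-1,1]$ with $t\in I$ and $|t|^{4/3}\le|I|<2|t|^{4/3}$ belongs to $\CI$, and its endpoints belong to $E$. So there is $a\in E$ with $|t-a|\le|t|^{4/3}$. By~\eqref{holder} with $\rho=|t|$,
$$
u(t)\le2|t|^{\alpha/3}M(0,3|t|)\le C|t|^{\beta'} .
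$$
In the upper and lower half-planes, $\log|p|$ is bounded by the Poisson integral of its values on $\R$. Hence so is $u$. Splitting this integral at $|t|=2|z|$ and using~\eqref{loggrowth}, we get for $|z|\le1/2$
$$
u(z)\le C|z|^{\beta'}+C|z|\int_{|t|>2|z|}\frac{u(t)}{t^2}\,dt\le C|z|^{\min(\beta',1)} .
$$
For $|z|>1/2$ the same bound follows from~\eqref{loggrowth}. After a number of steps depending only on $\alpha$, we reach the exponent~1.
\end{proof}

For $P\in\CP_m$ put $\|P\|=\max_{E\times E}|P|$.

\begin{corollary}\label{cor:growth}
There are absolute constants $A_1,A_2\ge1$ such that, for $m\ge2$ and $P\in\CP_m$,
\begin{align}
&|P(z)|\le e^{A_1m|z|}\|P\|,&& z\in\C^2,\label{type}\\
&|P(x)-P(y)|\le\tfrac12\|P\|,&& x\in E\times E,\quad |x-y|\le2m^{-A_2}.\label{osc}
\end{align}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:green} in one variable and then in the other. This gives~\eqref{type}. It also gives $|P|\le C\|P\|$ in the complex $m^{-1/\alpha}$-neighborhood of $E\times E$. By the Schwarz lemma, $|P(x)-P(y)|\le Cm^{1/\alpha}|x-y|\,\|P\|$ for $x\in E\times E$ and $|x-y|\le m^{-1/\alpha}$. This implies~\eqref{osc} for large $A_2$.
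\end{proof}

\subsection{Correction of a small error}
\begin{lemma}\label{lem:small}
Let $m\ge2$, and let $\lambda$ be a functional on $\CP_m$ with $|\lambda(P)|\le m^{-2A_2}\|P\|$. Then $\lambda=\mu_\G$ on $\CP_m$ for a closed curve $\G$ through $0$ with $\ell(\G)\le C$.
\end{lemma}
\begin{proof}
Let $\varepsilon\le m^{-2A_2}$ be the norm of $\lambda$. By~\eqref{dual},
$$
\lambda(P)=\sum b_iP(y_i),\qquad y_i\in E\times E,\quad \sum|b_i|\le\varepsilon,
$$
with at most $\dim\CP_m+1\le2m^2$ terms. Through each $y_i$ draw a circle of oriented area $b_i$. By the Cauchy--Schwarz inequality, these circles have total length at most $6m\sqrt\varepsilon$. Their diameters are at most $2m^{-A_2}$. So, by~\eqref{osc}, the sum of their moment functionals differs from $\lambda$ by a functional of norm at most $\varepsilon/2$.

Repeat the construction for this difference, and so on. We get countably many circles whose functionals add up to $\lambda$. Their total length is at most $6m^{1-A_2}\sum_{j\ge0}2^{-j/2}\le C$. All of them meet $E\times E$, so we can attach them to the curve of Lemma~\ref{lem:skeleton}.
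\end{proof}

\subsection{Matching of low order moments}
\begin{lemma}\label{lem:bulk}
Let $N\ge2$ and $a>0$, and let $\mu$ be a signed measure of total variation $S$ in the disc $|x|\le a$. There is a closed curve $\G$ through $0$, contained in the disc $|x|\le2a$, such that
$$
\mu_\G=\mu\ \text{ on }\CP_{N-1},\qquad \ell(\G)\le \frac{2NS}a+CN^3a .
$$
\end{lemma}
\begin{proof}
For $|y|\le a$ and $P\in\CP_{N-1}$ put
$$
\varphi_{y,\rho}(P)=\rho\int_{|x|\le1}P(y+\rho x)\,dx .
$$
For $\rho>0$ this is $1/\rho$ times the moment functional of the circle with center $y$ and radius $\rho$. As a function of $\rho$, it is an odd polynomial of degree at most $N$, with derivative $\pi P(y)$ at $0$. By Bernstein's inequality on $[-a,a]$,
$$
\pi|P(y)|\le\frac Na\max_{0\le\rho\le a}|\varphi_{y,\rho}(P)| .
$$
So \eqref{dual} gives a representation on $\CP_{N-1}$, with at most $N^2$ terms,
$$
\mu=\sum b_i\varphi_{y_i,\rho_i},\qquad |y_i|\le a,\quad 0<\rho_i\le a,\quad \sum|b_i|\le\frac{NS}{\pi a}.
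$$
Write $b_i/\rho_i=k_i+f_i$ with $k_i\in\Z$, $|k_i|\le|b_i|/\rho_i$ and $|f_i|<1$. Run $k_i$ times around the circle with center $y_i$ and radius $\rho_i$. These circles have total length at most $2NS/a$.

The fractional part contributes
$$
f_i\int_{|x-y_i|\le\rho_i}P\,dx=\int_0^{\rho_i}f_i\,q(t)\,dt,
$$
where $q(t)$ is the integral of $P$ over the circle $|x-y_i|=t$ with respect to arc length. This $q$ is a polynomial of degree at most $N$. By Lemma~\ref{lem:markov}, the same functional is produced by at most $2N+3$ oriented circles with center $y_i$ and radii at most $a$. Connect all circles centered at $y_i$ by a radius, and connect $y_i$ to $0$ by a segment. This adds length at most $CNa$ for each $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fill} and consequences}
\begin{proof}[Proof of Theorem~\ref{th:fill}]
The statement is invariant under dilations of the plane, with $\mu$ scaled as an area. So we may assume that $\sqrt{mS}+m\rho=1$. Then $S\le1/m$ and $\rho\le1/m$, and we need a curve of bounded length. Put
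$$
N=\lceil A_3\log m\rceil,\qquad a=\frac N{8A_1m},
$$
where $A_3$ is a large absolute constant chosen below. In particular we require $N\ge8A_1$, so that $a\ge\rho$. Lemma~\ref{lem:bulk} gives a curve $\G_0$ in the disc $|x|\le2a$ with
\begin{equation}\label{G0}
\ell(\G_0)\le16A_1+CN^4/m .
\end{equation}
The functional $\lambda=\mu-\mu_{\G_0}$ vanishes on $\CP_{N-1}$. By~\eqref{cone} it is given by a measure in the disc $|x|\le2a$ of total variation at most $1+\ell(\G_0)^2\le CN^8$. The constants so far do not depend on $A_3$.

Let $P\in\CP_m$, and let $P_j$ be its homogeneous component of degree $j$. If $|x|\le2a$ and $\zeta\in\C$, $|\zeta|\le4$, then $|P(\zeta x)|\le e^N\|P\|$ by~\eqref{type}. Cauchy's estimate gives $|P_j(x)|\le4^{-j}e^N\|P\|$. Consequently
$$
|\lambda(P)|=\Big|\sum_{j\ge N}\lambda(P_j)\Big|\le CN^8(e/4)^N\|P\|\le C(3/4)^N\|P\| .
$$
Choose $A_3$ so that the last factor $C(3/4)^N$ is at most $m^{-2A_2}$ for all $m\ge2$. By Lemma~\ref{lem:small}, $\lambda=\mu_{\G_1}$ on $\CP_m$ for a closed curve $\G_1$ through $0$ of bounded length. The length~\eqref{G0} is bounded too, because $N^4/m$ is bounded. The concatenation of $\G_0$ and $\G_1$ is the required curve.
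\end{proof}

\begin{theorem}\label{th:metab}
There is an absolute constant $C$ such that, for every closed curve $\g$ of length $\ell$, every $r\ge4$ and every $t\ge0$,
$$
d_{M_r}(\g,t)\le C\sqrt{r\ell t},\qquad \tcut(\g,M_r)\le C^2r\ell .
$$
\end{theorem}
\begin{proof}
For $t\le r\ell$ the first bound follows from $d_{M_r}(\g,t)\le t$. Let $t>r\ell$ and $n=\lfloor t/\ell\rfloor\ge r$, and assume that $\g(0)=0$. Apply Theorem~\ref{th:fill} to the measure $n\mu_\g$, with $m=r-2$, $S\le n\ell^2$ and $\rho=\ell$. By Lemma~\ref{lem:model},
$$
d_{M_r}(\g,t)\le C(\ell\sqrt{rn}+r\ell)+\ell\le C'\sqrt{r\ell t}.
$$
The second bound follows from the first.
\end{proof}

\begin{corollary}\label{cor:sharp}
The following estimates hold for $r\ge4$.
\begin{itemize}
\item[$(1)$] For every ellipse, $\tcut(\g,M_r)\asymp r$, with constants depending on the ellipse.
\item[$(2)$] For the unit circle, $d_{M_r}(\g,t)\asymp\min(t,\sqrt{rt})$, with absolute constants.
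\item[$(3)$] The distance in $M_r$ from $\Id$ to $\exp[X_1,X_2]$ lies between $2\sqrt{r-2}$ and $C\sqrt r$.
\end{itemize}
\end{corollary}
\begin{proof}
Items (1) and (2) combine Theorems~\ref{th:circle}, \ref{th:ellipse} and~\ref{th:metab}. In (3) we look for a closed curve $\G$ through $0$ with $\mu_\G(P)=P(0)$ on $\CP_{r-2}$. The upper bound is Theorem~\ref{th:fill} with $S=1$, $\rho=0$. For the lower bound, integrate the form~\eqref{cheb} with $R=\ell(\G)/2$ and odd $N\in\{r-2,r-1\}$. This gives $\ell(\G)\ge 2N/R$, so $\ell(\G)^2\ge4N$.
\end{proof}

\section{Upper bound on free Carnot groups}\label{sec:free}
In $G_r$ loops at different places do not commute, so the construction of Sec.~\ref{sec:upper} does not apply. Instead we multiply dilated copies of one curve, as in the product formulas of Suzuki~\cite{Su}, Jean and Koseleff~\cite{JK}, and Childs and Wiebe~\cite{CW}. The usual recursions gain a bounded number of orders at each stage, which leads to a number of factors at least exponential in $r$. We double the order at each stage, at a polynomial cost. The idea that composing high order formulas leaves few conditions to satisfy appears in McLachlan's work~\cite{McL}.

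Let $G=G_r$, with Lie algebra $\oplus_j L_j$ (where $L_j=0$ for $j>r$) and dilations $\delta_t$. Put $G^k=\exp(\oplus_{j\ge k}L_j)$. Let $|g|$ be the distance from $\Id$ to $g$ in $G$, and let $|g|_k$ be the corresponding distance in $G/G^k$. These norms are symmetric, subadditive and homogeneous under dilations. For $k\ge2$ the group
$$
V_k=G^k/G^{2k}\cong L_k\oplus\dots\oplus L_{2k-1}
$$
is abelian, and we write it additively.

\subsection{Doubling of the order}
\begin{lemma}\label{lem:mult}
Let $v=\sum v_j\in V_k$ with $v_j\in L_j$, and let $c_k,\dots,c_{2k-1}$ be real numbers with $|c_j|\le4^k$. Then $|\sum c_jv_j|_{2k}\le Ck\,|v|_{2k}$.
\end{lemma}
\begin{proof}
By Bernstein's lemma, a polynomial of degree at most $2k$ bounded by 1 on $[0,1]$ is bounded by $(3+\sqrt8)^{2k}\le36^k$ on the unit disc. The same bound holds for its coefficients. Put $b=288$. For $q=\sum_{j=k}^{2k-1}q_jt^j$ we get
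$$
|q_j|\le36^kb^{-j}\max_{[0,b]}|q|\le8^{-k}\int_0^b|q'|\,dt,
$$
and hence $|\sum c_jq_j|\le\int_0^b|q'|\,dt$. By the Hahn--Banach theorem there is $f:[0,b]\to[-1,1]$ with $c_j=\int_0^b jt^{j-1}f\,dt$ for $k\le j<2k$. Lemma~\ref{lem:markov} now gives $c_j=\sum_l\varepsilon_lt_l^j$, with fewer than $4k$ terms, where $\varepsilon_l=\pm1$ and $t_l\in[0,b]$ do not depend on $j$. Thus $\sum c_jv_j=\sum_l\varepsilon_l\delta_{t_l}v$, and the norm of this element is at most $4kb\,|v|_{2k}$.
\end{proof}

\begin{lemma}\label{lem:double}
If $B\in L_i$ and $k>i$, then $|e^B|_{2k}\le Ck^2|e^B|_k$.
\end{lemma}
\begin{proof}
Put $d=|e^B|_k$ and work in $G/G^{2k}$. Lifting a minimizer from $G/G^k$, we get an element $w=v\,e^B$ with $v\in V_k$ and $|w|_{2k}\le d$. It suffices to prove that $|v|_{2k}\le Ck^2d$.

Consider the operators $T^s=\Ad e^{sB}$ and $\Delta=\delta_{2^{1/i}}$ on $V_k$. We have $\delta_{2^{1/i}}w=(\Delta v)e^{2B}$ and $w^2=(v+Tv)e^{2B}$. Hence the element
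$$
u=(\delta_{2^{1/i}}w)\,w^{-2}=\Delta v-v-Tv\in V_k
$$
satisfies $|u|_{2k}\le4d$. We recover $v$ from $u$ by iterating the equation $v=\Delta^{-1}u+\Delta^{-1}(1+T)v$. Since $\Delta^{-1}T^s=T^{s/2}\Delta^{-1}$, this gives
$$
v=\sum_{l\ge0}\ \sum_{p=0}^{2^l-1}T^{p/2^l}\Delta^{-l-1}u .
$$
The remainders tend to zero, because $\Delta^{-1}$ acts on $L_j$ as $2^{-j/i}$ and $j/i\ge1+1/k$ for $j\ge k$.

The operator $T^s$ on $V_k$ is a polynomial in $s$ of degree less than $k$. So $T^s=\sum_{a=0}^k\psi_a(s)T^{a/k}$, where $\psi_a$ are the Lagrange polynomials for the nodes $0,1/k,\dots,1$. On $[0,1]$ they satisfy $|\psi_a|\le\binom ka\le2^k$. Writing $u=\sum u_j$ with $u_j\in L_j$, we obtain
$$
v=\sum_{a=0}^kT^{a/k}\sum_jc_{aj}u_j,\qquad |c_{aj}|\le2^k\sum_{l\ge0}2^{-l/k}\le2^k\cdot2k\le4^k .
$$
By Lemma~\ref{lem:mult}, each inner sum has norm at most $Ckd$. Since $V_k$ is abelian, $T^s$ acts on it as conjugation by $\delta_{s^{1/i}}w$, and this element has norm at most $d$ for $s\in[0,1]$. Hence $|v|_{2k}\le(k+1)(2d+Ckd)$.
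\end{proof}

\subsection{Powers of a loop}
\begin{theorem}\label{th:free}
There is an absolute constant $C$ such that, for $r\ge4$, $g\in[G_r,G_r]$ and every integer $n\ge1$,
$$
|g^n|\le r^{C\log r}\sqrt n\,|g| .
$$
Consequently, with a larger $C$, every closed curve $\g$ of length $\ell$ satisfies
$$
\tcut(\g,G_r)\le r^{C\log r}\ell .
$$
\end{theorem}
\begin{proof}
We write $Q$ for any quantity of the form $r^{C\log r}$. Every $g\in G^2=[G,G]$ has a unique factorization
$$
g=e^{B_2(g)}e^{B_3(g)}\cdots e^{B_r(g)},\qquad B_j(g)\in L_j .
$$

$(1)$ Apply Lemma~\ref{lem:double} with $k=j+1,2(j+1),\dots$, as long as $k\le r$. There are at most $\log_2r$ steps, each costing a factor at most $Cr^2$. Hence
\begin{equation}\label{pure}
|e^B|\le Q\,|e^B|_{j+1},\qquad B\in L_j .
\end{equation}

$(2)$ We claim that
\begin{equation}\label{factors}
|e^{B_j(g)}|\le Q\,|g|,\qquad j=2,\dots,r .
\end{equation}
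Write $B_j=B_j(g)$, with $B_j=0$ for $j=1$ and $j>r$. Put $d_k=\max_{j<k}|e^{B_j}|_k$, so that $d_2=0$. For $j<k$, Lemma~\ref{lem:double} gives $|e^{B_j}|_{2k}\le Ck^2d_k$. So the element
$$
(e^{B_1}\cdots e^{B_{k-1}})^{-1}g=B_k+\dots+B_{2k-1}\in V_k
$$
has norm at most $|g|+Ck^3d_k$ in $G/G^{2k}$. By Lemma~\ref{lem:mult}, extracting one of its components costs a factor $Ck$. Thus $d_{2k}\le Ck^4(d_k+|g|)$. Using this for all powers of two $k\le r$, we get~\eqref{factors}.

$(3)$ The map $n\mapsto B_j(g^n)$ is a polynomial of degree at most $j/2$. Indeed, by the Campbell--Hausdorff formula, $B_j(g^n)$ differs from the $L_j$-component of $n\log g$ by a combination of brackets of elements $B_i(g^n)$, $2\le i<j$, whose indices add up to $j$. So the claim follows by induction on $j$.

Interpolating at the nodes $0,1,\dots,\lfloor j/2\rfloor$, we get for every integer $n\ge1$
$$
B_j(g^n)=\sum_{1\le a\le j/2}\lambda_aB_j(g^a),\qquad |\lambda_a|\le n^{j/2}.
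$$
The dilation $\delta_t$ acts on $G^j/G^{j+1}$ as multiplication by $t^j$. Hence, by~\eqref{factors},
$$
|e^{B_j(g^n)}|_{j+1}\le\sum_a|\lambda_a|^{1/j}\,|e^{B_j(g^a)}|\le r^2Q\sqrt n\,|g| .
$$
Now apply~\eqref{pure} and sum over $j$. This gives $|g^n|\le Q\sqrt n\,|g|$.

$(4)$ The lift of one turn of $\g$ from $\Id$ ends at some $g\in G^2$ with $|g|\le\ell$. The lift of $n$ turns ends at $g^n$, and $|g^n|<n\ell$ as soon as $n>Q^2$.
\end{proof}

\section{Conclusion}\label{sec:concl}
Along the chain $M_r$, the one-turn bound for circles improves to order $r$ turns, and no closed curve does better in order. The following questions are not settled here:
\begin{enumerate}
\item
Is $\tcut(\g,G_r)$ bounded by a polynomial in $r$ when $\g$ is a circle? Our bounds leave the range between $cr$ and $r^{C\log r}$.
\item
Does $\tcut(\g,M_r)/r$ converge for the unit circle? Its lower limit is at least $4/\pi$, and its upper limit is finite.
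\item
How do the cut times of the unbounded abnormal curves of~\cite{S}, the parabolas and hyperbolas, grow with $r$?
\end{enumerate}

\end{document}
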